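# On Forgetting in Continual Linear Models under Sampling Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that fits tasks one at a time loses accuracy on earlier tasks, and the size of this loss depends on the task order. We study continual linear regression when $T$ tasks are drawn without replacement and reshuffled after each pass. We prove that the expected forgetting after $k$ steps is $O(1/k)$ for every $k$, with a constant independent of the dimension, the number of tasks and their conditioning. This rate is optimal. It holds for exact, regularized and early-stopped fitting, and it extends to an oracle inequality when the tasks have no common solution. When a common solution exists, we also show that the iterates converge at the exponential rate known for independent sampling, up to an absolute constant in the exponent. For continual linear classification we obtain the $1/k$ rate up to logarithms. Reshuffling is essential: on one explicit family of tasks, every repeated order forgets more by a factor of order $T$. The proofs rest on leave-one-out stability, applied first to single tasks and then to whole passes.

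# 1 Introduction

## 1.1 Motivation

Continual linear regression is a basic model of catastrophic forgetting. The learner receives one regression task at a time and trains on it from its current weights, with no access to earlier data. Training to convergence projects the weights onto the solution set of the current task. Evron et al. (2022) showed that an adversarial order makes this learner forget almost everything, even when one predictor solves all the tasks. They also showed that cyclic and random orders make forgetting vanish, and they opened the question of the best dimension-free rates.

For independently drawn tasks, the answer is now known to be of order $1/k$ after $k$ steps (Schliserman and Koren, 2026). For a fixed cyclic order of $T$ tasks, the worst case is at least of order $T^2/k$ for large $k$ (Evron et al., 2022). The usual way to traverse a finite collection lies between the two. One visits every task once in random order, reshuffles, and repeats. We ask whether this order forgets at rate $1/k$ or pays for the number of tasks as a cyclic order does.

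Two features make the question difficult. Forgetting is a property of the current weights, so a guarantee for averaged iterates does not bound it. Also, the sequence of tasks is neither independent nor exchangeable once it spans several passes. Even an optimal one-pass bound, applied to the latest pass, gives only $O(1/T)$ however long training has run.

We show that the worst-case rate is $\Theta(1/k)$ at every step of every pass.

**Techniques and Contributions.** We write the residual of an old task as the residual of a run that skipped it, plus the delayed effect of having trained on it. This gives the usual stability bound. To control the last iterate, we add up the leave-one-out perturbations before taking norms. Their sum obeys the learner's own recursion, driven by the learner's residuals, so one energy inequality bounds it. The result is a smoothing estimate for a single pass: the total loss at the end of the pass is at most nine times the loss encountered during it, in expectation. This estimate lets us repeat the argument with whole passes left out. For the exponential rate, we collect all orders of leave-out perturbations in one generating polynomial. Our results are as follows.

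- Under reshuffling, the expected forgetting is $O(\|w_0-u\|^2/k+L(u))$ for every comparator $u$, where $L$ is the average task loss (Theorem 2.1). The $1/k$ term cannot be improved (Proposition 3.1).
- If the tasks have a common solution, the mean squared distance to the solution set decays as $e^{-\mu k/24}$, where $e^{-\mu k}$ is the classical bound for independent sampling (Theorem 2.2). This covers the reshuffled Kaczmarz method and random-permutation coordinate descent on quadratics.
- For projections onto convex sets, which include continual linear classification, forgetting is $O(\mathrm{polylog}(k)/k)$ (Theorem 2.4).
- If one permutation is reused in every pass, forgetting can be $\Omega(T/k)$ as early as the second pass, whichever permutation is chosen (Proposition 3.2).

## 1.2 Related Works

**Forgetting in linear models.** For cyclic orders, Swartworth et al. (2023) proved a dimension-free bound $O(T^3/k)$. For random orders, Evron et al. (2026) obtained $O(k^{-1/4})$ and Attia et al. (2025) obtained $O(k^{-1/2})$. Both papers treat independent sampling and one pass without replacement. With independent sampling, Levinstein et al. (2025) reached $O(1/k)$ by increasing the regularization over time, and Dereziński and Dong (2026) reached $O(k^{-3/4})$ without regularization.

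The closest work is Schliserman and Koren (2026). They prove near-optimal last-iterate bounds for SGD under interpolation and derive forgetting bounds for randomly drawn tasks, with rate $O(1/k)$ for regression. Our one-pass estimates are of the same kind, and we claim no priority for the rates within a single pass. We prove them in full because we need them relative to the loss encountered during the pass. To our knowledge, the bounds across passes are new.

**Stability.** Leave-one-out stability goes back to Bousquet and Elisseeff (2002) and, for gradient methods, to Hardt et al. (2016). Nagaraj et al. (2019) and Sherman et al. (2021) used stability to analyze sampling without replacement, and Evron et al. (2026) used it to relate forgetting to the loss on a fresh task. Taheri et al. (2025) bound a *delayed generalization gap* by carrying a leave-one-out perturbation through the later tasks and charging it to the cumulative training loss. Lemma A.2 applies this technique with a whole task left out.

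**Reshuffling in optimization.** Standard convex analyses of reshuffling use step sizes of order $1/T$ (Mishchenko et al., 2020), which excludes fitting each task. Liu (2026) compares reshuffling with SGD at larger step sizes. For the Kaczmarz method, independent sampling has the rate of Strohmer and Vershynin (2009). For reshuffling, Oswald and Zhou (2017) obtained a rate that also deteriorates with the largest eigenvalue of the system. Sun et al. (2020) bounded the expected iterate of random-permutation coordinate descent, and Lee and Wright (2019) analyzed a special family of quadratics. Recht and Ré (2012) conjectured matrix inequalities under which sampling without replacement would never be slower. Lai and Lim (2020) and De Sa (2020) showed that such inequalities fail in general.

### Notation

We write $[T]=\{1,\dots,T\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. For a random vector $Y$, let $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The pseudoinverse of $X$ is $X^+$. The letter $C$ denotes an absolute constant that may change between occurrences.

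# 2 Main Results

## 2.1 Problem Setup

### 2.1.1 Continual linear regression

There are $T\ge2$ tasks. Task $i$ is described by a matrix $B_i$ with $\|B_i\|\le1$ and a vector $c_i$. Its residual, loss and update are

$$
\rho_i(w)=B_iw-c_i,\qquad \ell_i(w)=\|\rho_i(w)\|^2,\qquad U_i(w)=w-B_i^\top\rho_i(w). \tag{1}
$$

The main example is *exact fitting*. Gradient descent on a dataset $(X_i,y_i)$, run to convergence, is the update (1) with $B_i=X_i^+X_i$ and $c_i=X_i^+y_i$. Then $U_i$ is the projection onto the least-squares solutions of task $i$, and $\ell_i$ is the squared distance to them. Section 2.3 treats other training rules.

The average loss is $L(w)=\frac1T\sum_i\ell_i(w)$. The tasks are *jointly realizable* if $L$ has a zero. In that case $w^\star$ denotes the zero closest to the initial point $w_0$.

### 2.1.2 Task order

Under *reshuffling*, the sequence $\tau_1,\tau_2,\dots$ is a concatenation of independent uniform permutations of $[T]$, called passes. The iterates are $w_t=U_{\tau_t}(w_{t-1})$. Following Evron et al. (2022), the forgetting after $k$ steps is

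$$
\mathcal F_k=\frac1k\sum_{t=1}^k\ell_{\tau_t}(w_k).
$$

Under exact fitting, this is the average increase in a task's loss since it was trained. In general it is an upper bound on that increase. For $k\ge T$, each task has appeared $\lfloor k/T\rfloor$ or $\lceil k/T\rceil$ times, so

$$
\tfrac12L(w_k)\le\mathcal F_k\le2L(w_k). \tag{2}
$$

### 2.1.3 A decomposition of forgetting

For $s\le t\le T$, let $w_t^{\neg s}$ be the result of the first $t$ steps with step $s$ skipped. Then

$$
\rho_{\tau_s}(w_t)=\underbrace{\rho_{\tau_s}(w_t^{\neg s})}_{\text{residual of an unseen task}}+\underbrace{\rho_{\tau_s}(w_t)-\rho_{\tau_s}(w_t^{\neg s})}_{\text{delayed effect of step }s}. \tag{3}
$$

The second term is no larger than the residual encountered at step $s$. Most of the work goes into the first term, and into showing that progress accumulates across passes.

## 2.2 Forgetting bounds

The proofs are in the appendix. All expectations are over the task order.

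**Theorem 2.1 (Forgetting under reshuffling).** *For any tasks of the form (1), any $k\ge1$ and any vector $u$,*

$$
\mathbb E\,\mathcal F_k+\mathbb E\,L(w_k)\le C\left(\frac{\|w_0-u\|^2}{k}+L(u)\right).
$$

*In particular, jointly realizable tasks satisfy $\mathbb E\,\mathcal F_k\le C\|w_0-w^\star\|^2/k$, and one can take $C=9$ in this bound when $k\le T$.*

The constant multiplying $L(u)$ cannot be reduced to one, even for $\mathbb E\,L(w_k)$ alone. For the scalar tasks $w=1$ and $w=-1$, exact fitting always gives $L(w_k)=2$, whereas $L(0)=1$.

Our second result uses the conditioning of the tasks. Let $\mu\in(0,1]$ be the smallest nonzero eigenvalue of $\frac1T\sum_iB_i^\top B_i$. With independent sampling, the argument of Strohmer and Vershynin gives $\mathbb E\|w_k-w^\star\|^2\le e^{-\mu k}\|w_0-w^\star\|^2$. That argument fails without replacement, because the tasks remaining in a pass may not constrain the current error at all.

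**Theorem 2.2 (Exponential rate).** *For jointly realizable tasks of the form (1) and every $k\ge1$, reshuffling satisfies*

$$
\mathbb E\,\mathcal F_k\le\mathbb E\|w_k-w^\star\|^2\le e^{-\mu k/24}\,\|w_0-w^\star\|^2 .
$$

*Conversely, for every such collection with $\mu T\le1/2$, there is an initial point $w_0\ne w^\star$ such that, for all $n\ge1$,*

$$
\mathbb E\|w_{nT}-w^\star\|^2\ge(1-2\mu T)^{2n}\,\|w_0-w^\star\|^2 .
$$

Thus $\mu k$ is the correct order of the exponent for every collection with $\mu T\le1/4$.

**Remark 2.3 (Two consequences).** Exact coordinate descent on $x^\top Gx$, where $G\succ0$ has unit diagonal, is exact fitting in the variable $G^{1/2}x$. Its tasks are the rows of $G^{1/2}$. Hence $n$ reshuffled sweeps reduce the expected objective by a factor $e^{-n\lambda_{\min}(G)/24}$.

Next, let $0\preceq M_i\preceq I$ have mean $\bar M$ with $\|\bar M\|\ge1/2$, and let $\Phi$ be a product of $k\le T$ randomly chosen factors. With replacement, Jensen's inequality gives $\|\mathbb E\,\Phi^\top\Phi\|\ge\|\bar M\|^{2k}\ge 16^{-k(1-\|\bar M\|)}$. Theorem 2.2 with $B_i=(I-M_i)^{1/2}$ therefore yields

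$$
\big\|\mathbb E_{\text{without}}\,\Phi^\top\Phi\big\|\le\big\|\mathbb E_{\text{with}}\,\Phi^\top\Phi\big\|^{1/67}.
$$

For these matrices, the Recht–Ré comparison holds up to a constant in the exponent.

We turn to classification. Evron et al. (2023) showed that weakly regularized continual learning on separable data reduces to successive projections onto the sets

$$
\mathcal C_i=\{w:\ y\langle w,x\rangle\ge1\text{ for all }(x,y)\text{ in task }i\}.
$$

More generally, in the *convex setting* we let $U_i$ be the projection onto a closed convex set $\mathcal C_i$, and we put $\rho_i(w)=w-U_i(w)$ and $\ell_i(w)=\operatorname{dist}(w,\mathcal C_i)^2$. For inputs of norm at most $R$, every squared margin violation in task $i$ is at most $R^2\ell_i(w)$.

**Theorem 2.4 (Convex tasks).** *Suppose $w^\star\in\bigcap_i\mathcal C_i$. Under reshuffling,*

$$
\mathbb E\,\mathcal F_k\le\frac{C\|w_0-w^\star\|^2}{k}\times
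\begin{cases}
\log^2(2k),&k\le T,\\
\log^4(2T)\,\log^2(2k/T),&k>T.
\end{cases}
$$

We do not know whether these logarithms are necessary.

## 2.3 Regularized and early-stopped continual learning

Suppose $\|X_i\|\le R$ and $X_iw^\star=y_i$ for all $i$. Consider three ways to train on task $i$ from the point $w$, each with an associated constant $\beta$:

1. Exact fitting, with $\beta=R^2$.
2. Minimizing $\|X_iv-y_i\|^2+\lambda\|v-w\|^2$ over $v$, with $\beta=R^2+\lambda$.
3. Taking $N\ge1$ gradient steps on $\frac12\|X_iv-y_i\|^2$ with step size $\eta\le1/R^2$, with $\beta=1/\eta$.

**Proposition 2.5.** *Under reshuffling, each of these rules satisfies*

$$
\mathbb E\,\frac1k\sum_{t=1}^k\|X_{\tau_t}w_k-y_{\tau_t}\|^2\le\frac{C\beta\,\|w_0-w^\star\|^2}{k}.
$$

*Proof.* Each rule maps $w$ to $w-h(X_i^\top X_i)(w-w^\star)$, where $h(s)$ is respectively $\mathbf 1\{s>0\}$, $s/(s+\lambda)$ or $1-(1-\eta s)^N$. In each case $s/\beta\le h(s)\le1$ on $[0,R^2]$. Take $B_i=h(X_i^\top X_i)^{1/2}$ and $c_i=B_iw^\star$. Then $\|X_iw-y_i\|^2\le\beta\ell_i(w)$, and Theorem 2.1 applies. ∎

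So the $1/k$ rate needs no regularization schedule. The case $N=1$ is a last-iterate bound for reshuffled SGD on consistent least squares, with a step size independent of $T$ and $k$.

# 3 Examples

Both examples use exact fitting of jointly realizable tasks with $\|w_0-w^\star\|\le1$. The first is the standard two-line construction (Evron et al., 2022).

**Proposition 3.1 (The rate is optimal).** *For all $T,k\ge2$, there are $T$ tasks in $\mathbb R^2$ for which reshuffling has $\mathbb E\,\mathcal F_k\ge1/(24k)$.*

*Proof.* Take two lines through the origin at an angle $\alpha$ with $\sin^2\alpha=1/(2k)$. Let one be the solution set of $\lfloor T/2\rfloor$ tasks and the other the solution set of the rest. Start from a unit vector on either line. Then $\|w_k\|^2\ge\cos^{2k}\alpha\ge1/2$, so every task whose line differs from that of $\tau_k$ has loss at least $1/(4k)$.

For $k\ge T$, these are at least a third of all tasks, and (2) gives the claim. For $k<T$, each of the $k-1$ earlier tasks is of this kind with probability at least $1/2$, so $\mathbb E\,\mathcal F_k\ge1/(16k)$. ∎

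The second example uses equally correlated rows, a known hard case for cyclic coordinate descent (Sun and Ye, 2021; Lee and Wright, 2019).

**Proposition 3.2 (Shuffling once is not enough).** *Let $T\ge8$. In $\mathbb R^{T+1}$, let task $i$ be the equation $\langle e_0-e_i,w\rangle=0$, and let $w_0=e_0$. If any one permutation is repeated in every pass, then*

$$
\mathcal F_k\ge\frac1{256\,n}\ge\frac{T}{256\,k}\qquad\text{for }k=n(T+1)+1,\quad 1\le n\le T^2/64 .
$$

*Proof.* Task $i$ replaces coordinates $0$ and $i$ by their average. Let $b_t$ be coordinate $0$ of $w_t$ for $t\ge1$, and set $b_t=0$ for $t\le0$. Then $b_1=1/2$, and $b_t=(b_{t-1}+b_{t-T})/2$ for $t\ge2$. So $2b_t$ is the probability that a walk started at $1$, with equally likely increments $1$ and $T$, visits $t$. Counting paths with $n$ increments of each kind gives

$$
b_k\ge\frac12\binom{2n}{n}4^{-n}\ge\frac1{4\sqrt n}.
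$$

The coordinates of $w_k$ are nonnegative and sum to one. Hence the last $T$ of them have mean at most $1/T\le1/(8\sqrt n)$. By Jensen's inequality, $L(w_k)\ge\frac12(b_k-1/T)^2\ge1/(128n)$. Inequality (2) also holds for a repeated order, which finishes the proof. ∎

On these tasks, repeating a random permutation raises forgetting from $O(1/T)$ at step $T$ to a constant at step $T+2$. Drawing a new permutation keeps its expectation at $O(1/T)$.

# 4 Conclusions and Future Work

Under reshuffling, continual linear regression forgets at the worst-case rate $\Theta(1/k)$, and it converges with the exponent known for independent sampling up to an absolute constant. Neither bound depends on the dimension or carries an extra factor of $T$.

Three questions remain. The first is whether the logarithms for convex tasks can be removed. The second is the best constant in the exponent of Theorem 2.2, which we have not optimized. The third is whether the bounds in expectation have exponential-tail versions.

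# Appendix

## A Energy and Stability Estimates

This section applies to both the regression setting (1) and the convex setting. In both, $U_i$ and $\rho_i$ are 1-Lipschitz and $\|U_i(w)-w\|\le\|\rho_i(w)\|$. Write

$$
S(w)=\sum_{i=1}^T\ell_i(w)=TL(w),\qquad g_t=\rho_{\tau_t}(w_{t-1}).
$$

**Lemma A.1 (Energy).** *If $\|B\|\le1$ and $x'=x-B^\top(Bx-f)$, then*

$$
\|x'\|^2+\|Bx\|^2\le\|x\|^2+\|f\|^2. \tag{4}
$$

*Moreover, for every task sequence, initial point, vector $u$ and $j\ge1$,*

$$
\sum_{t\le j}\|g_t\|^2\le2\|w_0-u\|^2+4\sum_{t\le j}\ell_{\tau_t}(u), \tag{5}
$$

$$
\|w_j-w_0\|^2\le\sum_{t\le j}\ell_{\tau_t}(w_0), \tag{6}
$$

$$
\sum_{t\le j}\|g_t\|^2\le\|w_0-u\|^2-\|w_j-u\|^2\quad\text{if }L(u)=0. \tag{7}
$$

*Proof.* Since $\|B\|\le1$,

$$
\|x'\|^2\le\|x\|^2-2\langle Bx,Bx-f\rangle+\|Bx-f\|^2=\|x\|^2-\|Bx\|^2+\|f\|^2,
$$

which is (4). We next claim that

$$
\|U_i(w)-u\|^2+\|\rho_i(w)-\rho_i(u)\|^2\le\|w-u\|^2+\ell_i(u). \tag{8}
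$$

For regression, this is (4) with $x=w-u$ and $f=-\rho_i(u)$. For a convex projection we have $\langle\rho_i(w),U_i(w)-U_i(u)\rangle\ge0$, and hence

$$
\langle\rho_i(w),w-u\rangle\ge\|\rho_i(w)\|^2-\langle\rho_i(w),\rho_i(u)\rangle.
$$

Expanding $\|w-u-\rho_i(w)\|^2$ then gives (8).

Summing (8) along the run yields

$$
\|w_j-u\|^2+\sum_{t\le j}\|g_t-\rho_{\tau_t}(u)\|^2\le\|w_0-u\|^2+\sum_{t\le j}\ell_{\tau_t}(u).
$$

This gives (7) directly and (6) by taking $u=w_0$. It gives (5) by $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

Now consider one pass from a fixed $w_0$. For $t\le T$, set

$$
r_t=\|g_t\|_{L^2},\qquad D_t=\sum_{s\le t}r_s^2,
$$

and put $r_{T+1}=0$. Reading a uniform permutation at any fixed list of distinct positions gives a uniform sequence of distinct tasks. Therefore, for $s\le t$,

$$
(w_t^{\neg s},\tau_j)\ \text{ has the law of }\ (w_{t-1},\tau_t)\qquad\text{if }j=s\text{ or }t<j\le T. \tag{9}
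$$

**Lemma A.2 (Delayed effect of a task).** *For $1\le t\le T$,*

$$
\sum_{s\le t}\mathbb E\,\ell_{\tau_s}(w_t)\le\big(\sqrt t\,r_t+\sqrt{D_t}\big)^2,
\qquad
\mathbb E\,S(w_t)\le\big(\sqrt t\,r_t+\sqrt{D_t}\big)^2+(T-t)\,r_{t+1}^2 .
$$

*Proof.* The two runs in (3) differ by at most $\|g_s\|$ after step $s$, and the later updates are 1-Lipschitz. So the second term of (3) has $L^2$ norm at most $r_s$. By (9), the first term has $L^2$ norm $r_t$. Thus $\|\rho_{\tau_s}(w_t)\|_{L^2}\le r_t+r_s$, and the triangle inequality in $\mathbb R^t$ proves the first bound. Each of the $T-t$ later positions holds a task with expected loss $r_{t+1}^2$ at $w_t$, which proves the second. ∎

## B Forgetting under Reshuffling: Proof of Theorem 2.1

We first leave out single tasks to bound the loss within a pass. We then leave out whole passes.

### B.1 One pass

**Lemma B.1.** *In the regression setting, for any fixed $w_0$ and $1\le t\le T$,*

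$$
r_t^2\le\frac{4D_t}{t},\qquad
\sum_{s\le t}\mathbb E\,\ell_{\tau_s}(w_t)\le9D_t,\qquad
\mathbb E\,S(w_t)\le36\,S(w_0).
$$

*In particular, $\mathbb E\,S(w_T)\le9D_T$.*

*Proof.* Let $v_t=\sum_{s\le t}(w_t^{\neg s}-w_t)$, with $v_0=0$. Step $t$ multiplies each existing summand by $I-B_{\tau_t}^\top B_{\tau_t}$ and adds the new summand $w_{t-1}-w_t=B_{\tau_t}^\top g_t$. Hence

$$
v_t=v_{t-1}-B_{\tau_t}^\top\big(B_{\tau_t}v_{t-1}-g_t\big).
$$

Put $b_t=\|B_{\tau_t}v_{t-1}\|_{L^2}$. Summing (4) along this recursion and taking expectations gives

$$
\sum_{s\le t}b_s^2\le D_t. \tag{10}
$$

The residuals are affine, so for $t\ge2$,

$$
\sum_{s<t}\rho_{\tau_t}(w_{t-1}^{\neg s})=(t-1)g_t+B_{\tau_t}v_{t-1}.
$$

By (9), every summand on the left has $L^2$ norm $r_{t-1}$. It follows that $(t-1)r_t\le(t-1)r_{t-1}+b_t$, or equivalently

$$
t\,r_t-(t-1)\,r_{t-1}\le r_t+b_t .
$$

This also holds for $t=1$, with $r_0=0$. Telescoping, and then using Cauchy–Schwarz and (10),

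$$
t\,r_t\le\sum_{s\le t}(r_s+b_s)\le2\sqrt{tD_t}.
$$

This is the first claim. The second follows from Lemma A.2.

For the third, (5) with $u=w_0$ gives $D_j\le4jL(w_0)$ for all $j\le T$, so $r_{t+1}^2\le16L(w_0)$. Lemma A.2 then yields

$$
\mathbb E\,S(w_t)\le36\,tL(w_0)+16(T-t)L(w_0)\le36\,S(w_0).\qquad∎
$$

### B.2 Many passes

Let $W_e=w_{eT}$ be the iterate after $e$ passes, and define

$$
s_e^2=\mathbb E\,S(W_e),\qquad d_e^2=\mathbb E\sum_{t\in\text{pass }e}\|g_t\|^2,\qquad\mathcal D_n=\sum_{e\le n}d_e^2 .
$$

Each pass is independent of its starting point. Applying Lemma B.1 conditionally on that point gives

$$
s_e\le3d_e\qquad(e\ge1). \tag{11}
$$

**Lemma B.2.** *For $n\ge2$, we have $s_n^2\le625\,\mathcal D_n/(n-1)$.*

*Proof.* Stack the $B_i$ into a matrix $\mathbf B$ and the $c_i$ into a vector $\mathbf c$, so that $S(w)=\|\mathbf Bw-\mathbf c\|^2$. The passes are i.i.d. affine maps. Let $\Phi_e$ be the linear part of pass $e$, and put $\Delta_e=W_{e-1}-W_e$.

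*Step 1: leaving out a pass.* For $2\le j\le e$, let $W_e^{\neg j}$ be the result of the first $e$ passes with pass $j$ skipped. It has the law of $W_{e-1}$, and

$$
W_e^{\neg j}-W_e=\Phi_e\cdots\Phi_{j+1}\Delta_j .
$$

Define $V_1=0$ and, for $e\ge2$,

$$
Z_e=\Phi_eV_{e-1},\qquad V_e=Z_e+\Delta_e,\qquad z_e=\|\mathbf BZ_e\|_{L^2}.
$$

Then $Z_e=\sum_{j=2}^{e-1}(W_e^{\neg j}-W_e)$, and therefore

$$
\sum_{j=2}^{e-1}\big(\mathbf BW_e^{\neg j}-\mathbf c\big)=(e-2)(\mathbf BW_e-\mathbf c)+\mathbf BZ_e .
$$

Taking $L^2$ norms gives $(e-2)s_e\le(e-2)s_{e-1}+z_e$. Add $s_e$ to both sides and sum over $e=2,\dots,n$ to obtain

$$
(n-1)\,s_n\le\sum_{e=2}^n(s_e+z_e). \tag{12}
$$

*Step 2: energy of the perturbation.* The vector $Z_e$ is the output of pass $e$ on the tasks $(B_i,0)$, started from $V_{e-1}$. This starting point is independent of pass $e$. Lemma B.1 for these tasks, together with (7) for $u=0$, gives

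$$
z_e^2\le9\big(\mathbb E\|V_{e-1}\|^2-\mathbb E\|Z_e\|^2\big).
$$

Next, $\Delta_e=\sum_{t\in\text{pass }e}B_{\tau_t}^\top g_t$, and each task occurs exactly once in this sum. By Cauchy–Schwarz,

$$
\mathbb E\langle Z_e,\Delta_e\rangle=\mathbb E\sum_{t\in\text{pass }e}\langle B_{\tau_t}Z_e,g_t\rangle\le z_ed_e .
$$

Finally, (6) and (11) give $\mathbb E\|\Delta_e\|^2\le s_{e-1}^2\le9d_{e-1}^2$ for $e\ge2$. Expanding $\|V_e\|^2=\|Z_e+\Delta_e\|^2$ and using these three bounds,

$$
\mathbb E\|V_e\|^2\le\mathbb E\|V_{e-1}\|^2-\tfrac19z_e^2+2z_ed_e+9d_{e-1}^2 .
$$

Let $\zeta^2=\sum_{e=2}^nz_e^2$. Since $V_1=0$, summation gives $\zeta^2/9\le2\zeta\sqrt{\mathcal D_n}+9\mathcal D_n$. Hence

$$
\zeta\le9(1+\sqrt2)\sqrt{\mathcal D_n}\le22\sqrt{\mathcal D_n}.
$$

By (11), $\sum_{e=2}^ns_e^2\le9\mathcal D_n$. Applying Cauchy–Schwarz in (12) now gives $(n-1)s_n\le25\sqrt{(n-1)\mathcal D_n}$. ∎

### B.3 Completing the proof

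Put $\mathcal E=\|w_0-u\|^2/k+L(u)$. Each $\tau_t$ is uniform on $[T]$, so (5) gives

$$
\mathbb E\sum_{t\le j}\|g_t\|^2\le2\|w_0-u\|^2+4jL(u)\qquad(j\ge1). \tag{13}
$$

If $k<T$, Lemmas A.2 and B.1 give

$$
\mathbb E\,\mathcal F_k\le\frac{9D_k}{k},\qquad\mathbb E\,L(w_k)\le\frac{9D_k}{k}+\frac{4D_{k+1}}{k+1}.
$$

Both are at most $C\mathcal E$ by (13).

If $k\ge T$, let $n=\lfloor k/T\rfloor$, so that $nT\ge k/2$. We have $s_n^2\le C\mathcal D_n/n$, by (11) when $n=1$ and by Lemma B.2 otherwise. The third claim of Lemma B.1, applied to the unfinished pass, gives

$$
\mathbb E\,L(w_k)\le\frac{36s_n^2}{T}\le\frac{C\mathcal D_n}{nT}\le C\mathcal E.
$$

The bound on $\mathcal F_k$ follows from (2).

For jointly realizable tasks and $k\le T$, (7) gives $D_k\le\|w_0-w^\star\|^2$. This yields the constant $9$. ∎

## C Exponential Rate: Proof of Theorem 2.2

Let $H_i=B_i^\top B_i$, and let $\mathcal V$ be the range of $\sum_iH_i$. By the choice of $w^\star$, the error $x_0=w_0-w^\star$ lies in $\mathcal V$. Task $i$ multiplies the error by $I-H_i$, and each $H_i$ maps into $\mathcal V$. The inequality $\mathcal F_k\le\|w_k-w^\star\|^2$ follows from $\|B_i\|\le1$.

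### C.1 A generating polynomial

Consider one pass. Let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs, independent of the order. For $\theta\in[0,1]$, define

$$
N_t=I-H_{\tau_t}+\sqrt\theta\,\varepsilon_tH_{\tau_t},\qquad x_t=N_t\cdots N_1x_0,\qquad G_t(\theta)=\mathbb E\|x_t\|^2 .
$$

The case $\theta=0$ is the learner's error.

For $J\subseteq[t]$, let $x_t^J$ be the same product with $N_s$ replaced by $H_{\tau_s}$ for $s\in J$ and by $I-H_{\tau_s}$ for $s\notin J$. Distinct products of signs are orthogonal, so

$$
G_t(\theta)=\sum_{J\subseteq[t]}\theta^{|J|}\,\mathbb E\|x_t^J\|^2 .
$$

Thus $G_t$ is nondecreasing and convex in $\theta$. Setting $y_t^s=N_t\cdots N_{s+1}H_{\tau_s}x_{s-1}$, the same expansion gives

$$
\sum_{s\le t}\mathbb E\|y_t^s\|^2=G_t'(\theta). \tag{14}
$$

Let $q_t=\mathbb E\|B_{\tau_t}x_{t-1}\|^2$. For every $x$ and $i$,

$$
\|(I-H_i)x\|^2+\theta\|H_ix\|^2\le\|x\|^2-(1-\theta)\|B_ix\|^2,
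$$

because $\|H_ix\|\le\|B_ix\|$. Hence

$$
(1-\theta)\,q_t\le G_{t-1}(\theta)-G_t(\theta). \tag{15}
$$

In particular, $G_t(\theta)$ is nonincreasing in $t$.

### C.2 Upper bound

Fix $1\le t<T$ and $\theta\le1/2$. Let $x_t^{\neg s}$ be $x_t$ with the factor $N_s$ omitted. Then

$$
x_t=x_t^{\neg s}-(1-\sqrt\theta\,\varepsilon_s)\,y_t^s ,
$$

and $y_t^s$ is independent of $\varepsilon_s$. As in (9), $\mathbb E\|B_{\tau_s}x_t^{\neg s}\|^2=q_t$. Therefore

$$
\mathbb E\|B_{\tau_s}x_t\|^2\le2q_t+2(1+\theta)\,\mathbb E\|y_t^s\|^2\qquad(s\le t).
$$

For $s>t$, the left side equals $q_{t+1}$. Sum over all $T$ positions and use $x_t\in\mathcal V$, (14) and (15):

$$
\mu T\,G_t(\theta)\le(T-t)q_{t+1}+2tq_t+3G_t'(\theta)\le4T\big(G_{t-1}(\theta)-G_{t+1}(\theta)\big)+3G_t'(\theta).
$$

By convexity, $G_t'(\theta)\le T\big(G_t(\theta+1/T)-G_t(\theta)\big)$. By monotonicity in $t$ and in $\theta$, each of the differences

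$$
G_{t-1}(\theta)-G_{t+1}(\theta)\qquad\text{and}\qquad G_t(\theta+1/T)-G_t(\theta)
$$

is at most $G_{t-1}(\theta+1/T)-G_{t+1}(\theta)$. Since also $G_{t+1}(\theta)\le G_t(\theta)$, we conclude that

$$
G_{t+1}(\theta)\le\frac{G_{t-1}(\theta+1/T)}{1+\mu/7}. \tag{16}
$$

For $2j\le T$, apply (16) successively at $\theta=0,1/T,\dots,(j-1)/T$. All these values are at most $1/2$, so

$$
G_{2j}(0)\le(1+\mu/7)^{-j}\,G_0(j/T)=(1+\mu/7)^{-j}\|x_0\|^2 .
$$

We have $\log(1+\mu/7)\ge\mu/8$, and $\lfloor t/2\rfloor\ge t/3$ for $t\ge2$. Hence $G_t(0)\le e^{-\mu t/24}\|x_0\|^2$ for $2\le t\le T$. The same bound holds for $t=1$, since (15) gives $G_1(0)\le(1-\mu)\|x_0\|^2$. Applying it conditionally to each pass proves the upper bound.

### C.3 Lower bound

Let $\Phi$ be the linear part of one pass. Reversing the permutation transposes $\Phi$, so $\mathbb E\Phi$ is symmetric. It also maps $\mathcal V$ into itself.

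Choose a unit vector $x\in\mathcal V$ with $\sum_i\|B_ix\|^2=\mu T$, and run one pass from $w^\star+x$. By (5) with $u=w_0$, we have $\sum_t\|g_t\|^2\le4\mu T$. Consequently,

$$
\langle x,x-\Phi x\rangle=\sum_{t\le T}\langle B_{\tau_t}x,g_t\rangle\le2\mu T .
$$

So $\mathbb E\Phi$ has an eigenvector $x_0\in\mathcal V$ with eigenvalue at least $1-2\mu T\ge0$. Start from $w_0=w^\star+x_0$. Independence of the passes and Jensen's inequality give

$$
\mathbb E\|w_{nT}-w^\star\|^2\ge\|(\mathbb E\Phi)^nx_0\|^2\ge(1-2\mu T)^{2n}\|x_0\|^2 .\qquad∎
$$

## D Convex Tasks: Proof of Theorem 2.4

The residuals are no longer affine, so we cannot add the leave-one-out perturbations. We instead leave out blocks of consecutive steps and compare across dyadic scales. We use firm nonexpansiveness of projections:

$$
\|U_i(w)-U_i(w')\|^2+\|\rho_i(w)-\rho_i(w')\|^2\le\|w-w'\|^2. \tag{17}
$$

When two runs follow the same tasks, (17) shows that the squared differences of their residuals sum to at most their initial squared distance.

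**Lemma D.1.** *Let $a_p,\dots,a_N\ge0$ and $J=N-p+1$. Suppose that $\sum_{t=p+m}^N(a_t-a_{t-m})^2\le\kappa m$ for all $1\le m<J$. Then*

$$
a_N\le\Big(\frac2J\sum_{t=p}^Na_t^2\Big)^{1/2}+\sqrt\kappa\,\log_2J .
$$

*Proof.* Let $A_m$ be the root mean square of the last $m$ terms. For $2m\le J$, let $A_m'$ be that of the preceding $m$ terms. The hypothesis gives $|A_m-A_m'|\le\sqrt\kappa$. Also $A_{2m}\ge\min(A_m,A_m')$, so $A_m\le A_{2m}+\sqrt\kappa$. Iterate from $m=1$ to the largest power of two not exceeding $J$. That power is at least $J/2$, which gives the claim. ∎

### D.1 One pass

Fix $t\le T$ and choose $p\le\lceil t/2\rceil$ with $r_p^2\le2D_t/t$. For $1\le m\le t-p$, compare the run with one that skips positions $p,\dots,p+m-1$. By (6) and the symmetry of the permutation,

$$
\mathbb E\|w_{p+m-1}-w_{p-1}\|^2\le\sum_{s=p}^{p+m-1}\mathbb E\,\ell_{\tau_s}(w_{p-1})=m\,r_p^2 .
$$

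At each original position $s\ge p+m$, the residual of the shortened run has the law of $g_{s-m}$. So (17) and the reverse triangle inequality in $L^2$ give

$$
\sum_{s=p+m}^t(r_s-r_{s-m})^2\le m\,r_p^2 .
$$

Apply Lemma D.1 with $\kappa=r_p^2$ and $t/2\le J\le t$. Writing $\Lambda_t=\log_2(2t)$, we get $r_t^2\le4\Lambda_t^2D_t/t$. Lemma A.2 and (5) now give, as in Lemma B.1,

$$
\sum_{s\le t}\mathbb E\,\ell_{\tau_s}(w_t)\le9\Lambda_t^2D_t,\qquad\mathbb E\,S(w_t)\le36\Lambda_T^2\,S(w_0). \tag{18}
$$

Together with (7), this proves the theorem for $k\le T$.

### D.2 Many passes

Define $W_e$ and $d_e$ as in Appendix B.2, and put $\mathcal D=\|w_0-w^\star\|^2$. By (7), $\sum_ed_e^2\le\mathcal D$. We claim that

$$
d_n^2\le\frac{C\mathcal D\log^2(2n)}{n}. \tag{19}
$$

The case $n=1$ is immediate. For $n\ge2$, choose a pass $j\le\lfloor n/2\rfloor$ with $d_j^2\le3\mathcal D/n$.

For one pass from any fixed point, Lemma A.2 gives

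$$
\mathbb E\,S(w_t)\le2Tr_t^2+2D_T+Tr_{t+1}^2 .
$$

The average of the right side over $t\in[T]$ is at most $5D_T$. Apply this to pass $j$ and average over its starting point. There is then a deterministic position in pass $j$ whose iterate $u$ satisfies $\mathbb E\,S(u)\le5d_j^2$.

Inequality (6), applied to the run starting from $u$, gives

$$
\|W_j-u\|^2\le S(u),\qquad\|W_{j+m}-u\|^2\le(m+1)S(u).
$$

Hence $\mathbb E\|W_{j+m}-W_j\|^2\le10(m+2)d_j^2\le90\,m\mathcal D/n$ for $m\ge1$.

Now skip passes $j+1,\dots,j+m$. For $e>j+m$, the residuals of the shortened run in the original pass $e$ have the joint law of those in pass $e-m$. By (17) and the reverse triangle inequality,

$$
\sum_{e=j+1+m}^n(d_e-d_{e-m})^2\le\frac{90\,m\mathcal D}{n}.
$$

Lemma D.1, with $p=j+1$ and $J=n-j\ge n/2$, proves (19).

Finally, let $k>T$ and $n=\lfloor k/T\rfloor$. Apply the first bound of (18) to pass $n$ and the second to the unfinished pass:

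$$
\mathbb E\,S(w_k)\le36\Lambda_T^2\cdot9\Lambda_T^2\,d_n^2\le\frac{C\mathcal D\log^4(2T)\log^2(2n)}{n}.
$$

Dividing by $T$, and using $nT\ge k/2$ and (2), completes the proof. ∎
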